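# The Storage Capacity of Dynamic Stochastic Synapses at High Firing Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short-term plasticity might seem to add little to the memory of a neural network. All synapses on an axon receive the same spike train, and each reveals its state only through random binary events. We determine how much it does add, for the release-site model of Maass and Zador in recurrent networks of threshold neurons, as the time step $\delta$ of the neurons tends to zero. Neurons may fire in every step, reliable static synapses are available, and the parameters of the sites lie in an arbitrary fixed compact range.

We prove that the capacity is $(1+o(1))\log_2(1/\delta)$ bits per facilitating site, and half of this per site without facilitation. This holds for $N$ neurons and $S$ sites of one type whenever $\log(1/\delta)\ll N\ll S\log(1/\delta)$ and $S/N\le\delta^{-o(1)}$. The parameter values do not affect this law, and need not be known. A fixed circuit of $O(\log(1/\delta))$ neurons turns arbitrary sites of one type, up to $\delta^{-c}$ on each of a constant number of axons, into a random access memory of nearly optimal size. With high probability it works for $\exp(\delta^{-c})$ operations. Here $c>0$ is a small constant.

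## 1 Introduction

In a formal network with static synapses, whatever is remembered during a computation has to be held in the activity of the neurons. Thus $N$ binary neurons hold about $N$ bits, however many synapses connect them. Biological release sites have internal states of their own, and they far outnumber the neurons. [Maass and Zador, 1999] proposed a model for a single site and argued that such sites should be regarded as computational units. They analyzed trains of two and three spikes, and separated a single neuron with dynamic synapses from its static counterparts. They considered longer spike trains too complex for rigorous analysis. This leaves open how much a site contributes to a *network* in the course of a long computation.

Several lines of work bear on this question. [Maass and Sontag, 2000] characterize the filters that feedforward networks with deterministic dynamic synapses can approximate. [Maass and Markram, 2002] study what a synaptic response reveals about the preceding spikes, and [Natschläger and Maass, 2001] compute spike trains that are fitted to a synapse with known parameters. [Mongillo et al., 2008] propose that facilitation carries working memory, and [Mi et al., 2017] estimate the number of items in such a memory from a ratio of time constants. For linear networks, [White et al., 2004] find a memory that scales with the number of neurons, and [Charles et al., 2014] exceed this scaling for sparse inputs. [Ba et al., 2016] obtain a separate memory variable for each connection from a fast Hebbian rule. With purely presynaptic plasticity, by contrast, it is common to give all synapses of an axon the same state [Masse et al., 2019].

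To our knowledge, no previous work determines the number of bits that a network can keep in a stochastic release site. In this article we determine it, including the leading constant, in the limit of fast neurons and under the size conditions stated in the abstract. The upper bound holds for every network, however carefully it is tuned to its sites. The lower bound needs no tuning. The sites may be heterogeneous or identical, and the network learns only that *some* site on an axon has released.

Three ingredients have precedents. Data were stored in the phases of noise-free neural oscillators by [Maass, 1996]. Steering many different systems with one input is the subject of ensemble control [Li and Khaneja, 2009, Ching and Ritt, 2013]. Bounding a noisy system by covering its state space goes back to [Rabin, 1963] and [Maass and Orponen, 1998].

Section 2 describes the model, and section 3 presents the results.

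## 2 A Model for Networks with Dynamic Stochastic Synapses

Time advances in steps of length $\delta$. A *site* connects a presynaptic to a postsynaptic neuron. As in [Maass and Zador, 1999], a presynaptic spike at time $t$ causes a release with probability

$$p(t)=1-e^{-C(t)V(t)}. \tag{1}$$

Given the past, different sites act independently. Facilitation is governed by the earlier spikes,

$$C(t)=C_0+\alpha\sum_{\text{spikes } t_i<t}e^{-(t-t_i)/\tau_C}, \tag{2}$$

and depletion by the earlier releases of the same site,

$$V(t)=\max(0,\,V_0-D(t)),\qquad D(t)=\sum_{\text{releases } t_i<t}e^{-(t-t_i)/\tau_V}. \tag{3}$$

Fix any $K\ge2$. A site is *$K$-bounded* if $C_0,V_0,\tau_C,\tau_V\in[1/K,K]$ and it has one of two *types*:

- *facilitating*, with $\alpha\in[1/K,K]$, in which case we set $\beta=1$;
- *non-facilitating*, with $\alpha=0$, in which case we set $\beta=1/2$.

The range of the parameters stays fixed as $\delta\to0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $K$, and $\log$ denotes the logarithm to base 2.

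A release requires $D<V_0$, so the depletion never exceeds $V_0+1$. Each release in the last unit of time contributes at least $e^{-K}$ to it. Together with (2), this gives

$$\text{at most } O(1)\text{ releases per site and unit of time},\qquad 1/K\le C(t)=O(\delta^{1-2\beta}). \tag{4}$$

A *network* has $N$ neurons, $S$ sites, and any number of *static synapses*, each of which transmits spikes independently with a fixed probability. Some neurons are input neurons. Every other neuron fires at time $t+\delta$ if the weighted sum of the releases and transmitted spikes that it receives at time $t$ reaches its threshold. Weights and thresholds are arbitrary real numbers. Our memory circuit uses reliable static synapses, except for one with probability $1/2$ that serves as a coin.

We say that a network *stores $m$ bits* if the following is possible. Up to some time $t_0$ it receives an input that depends on a string $x\in\{0,1\}^m$. Then, for some finite reading period, it receives a fixed input. A fixed function of its firing during the reading period equals $x$ with probability at least $1/2$, for every $x$.

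This weak requirement is suitable for upper bounds. Our construction meets a stronger one. A network is a *random access memory* for $m$ bits, initially all zero, if it works in cycles of fixed length and carries out one instruction in each cycle. An instruction is either "report bit $i$" or "set bit $i$ to a given value", with $i$ presented in binary.

A *bundle* is a set of sites of weight 1 that lead from one neuron, the *driver*, to another neuron, the *collector*. The collector has threshold 1. It therefore reports only whether at least one site of the bundle has released.

## 3 Results

### 3.1 A Release Site as a Clock

We begin with the response of one site to a long, dense spike train. Call the site *ready* if $D(t)\le V_0$. Between two releases we can write $D(t)=V_0e^{-(t-\rho)/\tau_V}$, where $\rho$ is the time at which the site becomes ready.

Suppose that the next release occurs at time $\rho+g$. We call $g$ its *delay*. The next ready time $\rho'$ satisfies $V_0e^{\rho'/\tau_V}=V_0e^{\rho/\tau_V}+e^{(\rho+g)/\tau_V}$. Hence

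$$\rho'=\rho+R+\varphi(g),\qquad R=\tau_V\ln\Big(1+\frac1{V_0}\Big),\qquad \varphi(g)=\tau_V\ln\frac{V_0+e^{g/\tau_V}}{V_0+1}. \tag{5}$$

The *period* $R$ lies between $a=K^{-1}\ln(1+1/K)$ and $b=K\ln(1+K)$. Differentiation gives

$$\kappa g\le\varphi(g)\le g,\qquad\text{where }\kappa=1/(K+1). \tag{6}$$

Thus a site with short delays releases almost periodically, and one long delay shifts the phase of all later releases. Under continuous firing the delays are short.

**Lemma 3.1** *Let a $K$-bounded site be ready at step $t$, and let $4\delta\le\ell\le1$. Given the past, the probability that the site receives a spike at every step of $[t,t+\ell]$ and never releases is at most $\exp(-\Omega(\ell^2/\delta))$. If it has received spikes in at least half of the steps of $[t-1,t]$, this probability is at most $\exp(-\Omega(\ell^2/\delta^{2\beta}))$.*

**Proof:** In the absence of a release, $V=\Omega(\ell)$ during the $\Omega(\ell/\delta)$ steps in the second half of the interval. One always has $C\ge1/K$. Under the additional assumption, $C=\Omega(\delta^{1-2\beta})$ throughout the interval. Now multiply the failure probabilities $e^{-CV}$. ∎

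This suggests that a site has about $\delta^{-\beta}$ distinguishable phases.

### 3.2 An Upper Bound for All Networks

A network might try to extract more than a phase, for example by using the variable $C$, or by probing a site adaptively for a very long time. The next theorem shows that this gains nothing to leading order.

**Theorem 3.2** *For every $K$ there is a constant $A$ such that the following holds for all sufficiently small $\delta$. Suppose that a network with $N$ neurons and $S\ge1$ sites stores $m$ bits. Suppose that all sites are $K$-bounded, and that $S_1$ of them are facilitating and $S_0$ are not. Then*

$$m\le N+\Big(S_1+\frac{S_0}2\Big)\log\frac1\delta+S\Big(2\log\log\frac1\delta+A\Big).$$

Appendix A.1 contains the proof. The bound is independent of the weights and of the time spent on writing and reading. It remains valid if the decoder sees every release of every site.

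### 3.3 Arbitrary Sites Form a Random Access Memory

Release sites are heterogeneous [Dobrunz and Stevens, 1997], and a circuit cannot be expected to know their parameters. Our main result is that it does not have to.

**Theorem 3.3** *For every $K$ and every $\varepsilon\in(0,1/2)$ there are constants $c>0$, $k$ and $A$ such that the following holds for all sufficiently small $\delta$. Choose one of the two types and an integer $1\le s\le\delta^{-c}$. Then there is a network with at most $A\log(1/\delta)$ neurons and $S=ks$ sites, arranged in $k$ bundles, with the following property.*

*For **every** assignment of $K$-bounded parameters of the chosen type to the individual sites, this same network is a random access memory for*

$$m\ge(\beta-\varepsilon)\,S\log(1/\delta)$$

*bits. Its cycles last at most $\delta^{-\varepsilon}$ units of time. With probability at least $1-\delta^c$, all its answers in the first $\exp(\delta^{-c})$ cycles are correct.*

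The proof, in Appendix A.2, uses the sites in two regimes. Isolated spikes cause random releases, which give the sites independent phases even if their parameters coincide. Continuous firing then makes the sites nearly periodic. The network finds them as arithmetic progressions in the firing of the collector. It writes to one site by pausing the driver at a moment when only this site is ready.

The main difficulty is that releases of *different* sites can also form progressions, and the network has too few neurons to keep a list of the true ones. We use a code in which all progressions derived from one site can produce at most one valid word. A counting argument then lets the network certify a freshly written bundle before it gives up the old copy. This is what makes the lifetime exponential.

The case of identical sites shows a benefit of unreliable release. In a deterministic model, identical sites that start at rest on one axon have equal states forever, so that the bundle acts as one site.

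The two theorems together determine the capacity.

**Corollary 3.4** *Fix $K$ and a type. Let $\delta\to0$, and let $N$ and $S$ vary so that*

$$N/\log(1/\delta)\to\infty,\qquad N=o(S\log(1/\delta)),\qquad S/N\le\delta^{-o(1)}.$$

*Given any $S$ sites that are $K$-bounded and of this type, the largest number of bits stored by a network with these sites and at most $N$ neurons is*

$$(\beta+o(1))\,S\log(1/\delta),$$

*uniformly in the parameters of the sites.*

The short proof is in Appendix A.3. In this regime facilitation doubles the capacity, and no other feature of the five parameters affects the leading term.

### 3.4 Computing with Few Neurons

Because the memory can be rewritten many times, it can serve as a work tape.

**Corollary 3.5** *Fix $K$, a type, and a language that is decidable in polynomial space. For inputs of length $n$ there is a network with $O(\log n)$ neurons, $n^{O(1)}$ sites and time step $\delta=n^{-O(1)}$ that decides the language with error probability $o(1)$, for every $K$-bounded choice of parameters of this type. The input is presented once, one bit per cycle. The computation may take exponential time.*

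**Proof:** Take a Turing machine for the language with a binary tape of polynomial length $s\ge n$. Apply Theorem 3.3 with $\varepsilon=1/4$ and $\delta=s^{-2/c}$, so that $m\ge s$ for large $n$. Keep the tape in the memory, and keep the state and the head position in $O(\log n)$ further neurons. Each machine step takes $O(1)$ cycles. The machine halts within $2^{O(s)}$ steps, whereas $\exp(s^2)$ cycles are available. ∎

For comparison, consider the novelty detection function of [Maass and Zador, 1999], for which $F_n(x,y)=1$ if $x_i=0$ and $y_i=1$ for some $i$. A static network that receives $x$ and then $y$ needs $\Omega(n)$ neurons to compute it with bounded error, whatever its time step. Indeed, its state after $x$ must allow recovery of any requested bit of $x$, and this takes $\Omega(n)$ bits [Kremer et al., 1999]. Untuned dynamic sites therefore save an exponential factor in the number of neurons.

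The construction does not depend on having many sites between one pair of neurons. One can replace a driver by $\lceil\sqrt s\rceil$ copies, and a collector by $\lceil\sqrt s\rceil$ neurons followed by an OR gate. For $\log^2(1/\delta)\le s\le\delta^{-c}$ this yields $N$ neurons that store $\Omega(N^2\log(1/\delta))$ bits, with at most one site per pair of neurons and no Hebbian plasticity.

### 3.5 The Role of Gradual Recovery

In equation (3) a site recovers gradually. Another widely used model lets it recover in one random jump [Vere-Jones, 1966, Rosenbaum et al., 2012]. Such a *two-state site* is full or empty. A full site responds to a spike with a fixed probability of at least $1/K$, and then becomes empty. An empty site refills with a fixed probability in each step. Both probabilities may vary from site to site.

**Theorem 3.6** *If a network with $N$ neurons, static synapses and $S\ge1$ two-state sites stores $m$ bits, then, for every time step $\delta$,*

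$$m\le N+N^2\lceil K\ln(4S)\rceil+2.$$

**Proof:** Put $n=\lceil K\ln(4S)\rceil$. Draw all random choices of the reading period in advance. In particular, give each site one coin for each $i$ that decides whether it releases, if full, at its $i$-th spike. With probability at least $1-Se^{-n/K}\ge3/4$, every site has a success among its first $n$ coins.

Fix choices with this property. At a success the site ends up empty, whatever its previous state. After its $n$-th spike, its state is therefore determined by the spikes that it has received in the reading period.

Call a step critical if some neuron emits one of its first $n$ spikes. There are at most $Nn$ critical steps. The whole firing record is determined by the initial firing vector and the firing vectors that follow the critical steps. Hence at most $2^{N+N^2n}$ strings can be decoded. Averaging over $x$ gives $1/2\le1/4+2^{N+N^2n-m}$. ∎

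For the network sizes of Theorem 3.3 this bound is $O(\log^3(1/\delta))$. With the same numbers of neurons and sites, non-facilitating sites that obey (3) can store more than $\delta^{-c}$ bits.

## 4 Discussion

We have shown that, with sufficiently fast neurons, the release site is the unit in which the memory of a network should be counted. Under the conditions of Corollary 3.4 each site contributes $(\beta+o(1))\log(1/\delta)$ bits. By Theorem 3.3 this memory can be used without knowing or adjusting any synaptic parameter, and by Theorem 3.2 such knowledge would not improve the leading term. Theorem 3.6 shows that the conclusion depends on how a single site recovers. Two models in which depletion decays exponentially on average can differ exponentially in what a small circuit can store with them.

These are asymptotic statements about the model. The exponent $c$ in our proof is very small, and the required firing rates are far above physiological ones. The controlling circuit is engineered, has reliable synapses, and keeps its drivers active. We do not suggest that cortex uses this procedure. We have also not determined the capacity for fixed $\delta$, or for a number of sites per neuron that is a large power of $1/\delta$. Theorem 3.2 still applies in these cases if $\delta$ is small, but it need not be tight.

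## A Appendix

### A.1 Proof of Theorem 3.2

We round the state at the start of the reading period. We then show that, outside an event of probability $1/4$, rounding decreases the probability of a history by a factor of at most $e^{O(S)}$.

Count time from the start of the reading period, and put $L=\ln(1/\delta)$. The state at time 0 consists of the firing vector and the values $D(0)$ and $F=C(0)-C_0$ of all sites. For each site put $\zeta=\delta^\beta$, and round $D(0)$ *down* to a multiple of $\zeta$. For a facilitating site, also round $F$ *up* to the nearest number $\hat F=\delta(1+1/L)^n$ with $n\in\{0,1,\dots\}$. By (4), $O(L^2)$ values of $n$ suffice. The number $Z$ of rounded states thus satisfies

$$\log Z\le N+(S_1+S_0/2)\log(1/\delta)+S(2\log L+O(1)). \tag{7}$$

A *history* lists all spikes and all outcomes at sites and static synapses during the reading period. Let $\Pr$ be its law from a given true state, and $Q$ its law from the rounded state. Along a fixed history, we mark with a hat the variables computed from the rounded state. Then

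$$0\le\hat V(t)-V(t)\le\zeta e^{-t/K}.$$

Moreover $\hat C(t)-C(t)=(\hat F-F)e^{-t/\tau_C}$, where $\hat F-F\le F/L+\delta$ and $F=O(1/\delta)$. Since $C(t)\ge\max(1/K,\,Fe^{-t/\tau_C})$, we get for small $\delta$

$$0\le\hat C(t)-C(t)\le f(t)C(t),\qquad f(t)=\min\{2/L,\;O(1/\delta)\,e^{-t/K}\}.$$

In particular $\hat C\le2C$. Also $\sum_{n\ge0}f(n)=O(1)$, since $O(L)$ terms of size at most $2/L$ are followed by a geometric tail.

Write $h=CV$ and $\hat h=\hat C\hat V$, so that $\hat h\ge h$. Every release is at least as likely under $Q$ as under $\Pr$. A failure contributes the factor $e^{\hat h-h}$ to the likelihood ratio, and all other factors cancel. Therefore

$$\Pr[\text{history}]\le e^{Y}Q[\text{history}],\qquad Y=\sum_{\text{sites}}\ \sum_{\text{failures }t}\big(\hat h(t)-h(t)\big)\ge0. \tag{8}$$

We claim that each site contributes $O(1)$ to the expectation of $Y$ under $\Pr$. We have $\hat h-h\le fh+2C(\hat V-V)$. The last term vanishes if $D\ge V_0+\zeta$. If $D\le V_0-\zeta$, then $V\ge\zeta$, and the last term is at most $2he^{-t/K}$. Hence

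$$\hat h-h\le\big(f(t)+2e^{-t/K}\big)h+2C\zeta e^{-t/K}\,\mathbf 1\big[|D-V_0|<\zeta\big]. \tag{9}$$

At a spike, the conditional expectation of $h\cdot\mathbf 1[\text{failure}]$ is $he^{-h}$. This is at most $1-e^{-h}$, the probability of a release. By (4), the sum of $h$ over the failures in any unit of time therefore has expectation $O(1)$. So the first term of (9) contributes $O\big(\sum_n(f(n)+e^{-n/K})\big)=O(1)$.

In the band $|D-V_0|<\zeta$, the variable $D$ falls by $\Omega(\delta)$ in each step without a release. There are $O(1)$ releases per unit of time, and $\zeta\ge\delta$. Thus $D$ spends $O(\zeta/\delta)$ steps per unit of time in the band. By (4), the second term of (9) contributes $O(\delta^{1-2\beta}\cdot\zeta\cdot\zeta/\delta)=O(1)$. This proves the claim.

By Markov's inequality, $\Pr[Y>BS]\le1/4$ for a constant $B$. From any true state, (8) now gives

$$\Pr[\text{output}=x]\le\tfrac14+e^{BS}\sum_z Q_z[\text{output}=x],$$

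where $z$ ranges over all rounded states. Average over the state produced by writing $x$, so that the left side becomes at least $1/2$. Summing over $x$ gives $2^m/4\le e^{BS}Z$, and the theorem follows from (7). ∎

### A.2 Proof of Theorem 3.3

#### Scales

Put $\sigma=\varepsilon/8$, $k=\lceil2/\varepsilon\rceil$ and $M=\lceil\delta^{-2c}\rceil$, so that $s\le M$. Let $\eta$, $J$ and $\Delta$ be the least numbers of the form $2^n\delta$ with

$$\eta\ge M\delta^\beta,\qquad J\ge\delta^{\beta-\sigma},\qquad\Delta\ge\delta^\sigma.$$

In this proof constants may depend on $K$ and $\varepsilon$. We write $\mathrm{poly}(M)$ for a quantity bounded by an absolute power of $M$, and

$$x\approx y\quad\text{if}\quad|x-y|\le\mathrm{poly}(M)\,\delta^\beta.$$

Only finitely many such powers occur. We choose $c$ so small that each of them satisfies $\mathrm{poly}(M)\,\delta^{\gamma\sigma/2}\le\delta^{2c}$ for small $\delta$. Here $\gamma\in(0,1]$ is the constant in (10) below, which depends only on $K$. In particular, $x\approx y$ implies $|x-y|=o(J)$, and

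$$\mathrm{poly}(M)\sqrt\delta=o(\Delta),\qquad J=o(\Delta^2),\qquad\delta=o(\Delta^3).$$

A cycle will last at most $M^8$ units of time. Put $E=2M^8$.

#### The controller

The static part of the network simulates a probabilistic Turing machine with $O(\log(1/\delta))$ tape cells. The standard simulation uses $O(1)$ threshold gates per cell and $O(1)$ network steps per machine step. The constants above are built in.

A binary counter divides time into *ticks* of length $\eta$. For each bundle, a latch tells the machine whether the collector fired in the last tick, in which case we call the tick *active*. At tick boundaries the machine can switch a driver on or off, or make it emit a single spike. A driver that is on fires in every step.

A tick has at least $M$ steps. This is enough for any constant number of arithmetic operations on numbers with $O(\log(1/\delta))$ bits. A computation of $\mathrm{poly}(M)$ such operations takes less than one unit of time. All procedures below keep only $O(1)$ such numbers, so $O(\log(1/\delta))$ neurons suffice.

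#### Prompt release

We analyze a slightly modified process. If a ready site is about to complete a run of failures as in Lemma 3.1, we force a release at the last step of the run. We use $\ell=M\sqrt\delta$ for the first case of the lemma, and $\ell=\eta$ for the second.

The true and the modified process can be coupled so that they agree until the true process completes such a run. By Lemma 3.1, the probability of this event within $\exp(\delta^{-c})\le e^{\sqrt M}$ cycles is at most

$$\mathrm{poly}(M)\,\delta^{-1}e^{\sqrt M}e^{-\Omega(M^2)}.$$

From now on we work with the modified process.

#### Scrambling a bundle

To *scramble* a bundle, the controller keeps its driver silent for $M$ units of time. It then emits $M$ single spikes at intervals $G$, where $G$ is $K\ln(4K+4)$ rounded up to whole ticks. After one more interval $G$ it switches the driver on. We call this moment *local time* 0. All times that refer to a bundle are local times.

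The bundle now *runs*, for at most $E$ units of time. Its driver fires in every step, except during *pauses*. Pauses will start after time 2, last at most $7\Delta$, and be at least one unit of time apart.

Let $d_j$ be the value of $D(0)$ at site $j$. The choice of $G$ gives $\lambda:=e^{-G/\tau_V}\le1/(4K+4)$. Hence $D\le(V_0+1)\lambda\le V_0/4$ at each single spike and at time 0.

The site is thus ready at time 0. It releases some number $n_j\ge1$ of times, with waiting times $O(M\sqrt\delta)$, until $D$ first exceeds $V_0$. Since $D$ hardly decays in this time, $n_j\le K+2$. Its next ready time is then within $O(M\sqrt\delta)$ of

$$\rho_j^0=\tau_V\ln\frac{d_j+n_j}{V_0},$$

where $\tau_V$ and $V_0$ are the parameters of site $j$.

From then on we define the *track* of site $j$ as $\Lambda_j=\rho_j+R_j\mathbf Z$, where $\rho_j$ is its current ready time and $R_j$ its period. By (5), a release with delay $g$ translates the track by $\varphi(g)$. After time 1 every delay is $O(\eta)$, unless the site is ready during a pause. We obtain two facts.

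1. During any stretch after time 1 in which no pause delays site $j$, its track moves by $\approx0$, and its release times are $\approx$ points of the track.
2. Until a pause first delays site $j$, its track stays within $o(\Delta)$ of $\Lambda_j^0=\rho_j^0+R_j\mathbf Z$.

For a track $\Lambda$ with period $R$, define its *refinement*

$$\Lambda[q]=\bigcup_{l=1}^{q}\big(\Lambda+(R/l)\mathbf Z\big).$$

Call the bundle *well spaced* if, for every $i$, each point of $\Lambda_i^0\cap[-E,2E]$ is more than $3\sqrt\Delta$ away from the number 1 and from all sets $\Lambda_j^0[s]$ with $j\ne i$.

**Lemma A.1** *Whatever its previous state, a scrambled bundle is well spaced with probability at least $1/2$.*

**Proof:** Condition on the previous state. The spike times are fixed, so the $d_j$ are independent.

At each single spike, $V\ge3V_0/4$ and $1/K\le C=O(1)$, because the initial silence reduces the old facilitation to $o(1)$. Given the past, the release probability therefore lies in $[p,1-p]$, for some $p>0$ that depends only on $K$.

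We have $d_j=\text{const}+\sum_{n=1}^Mq_n\lambda^n$, where $q_n\in\{0,1\}$ is the outcome of the $n$-th spike from the end. As $\lambda\le1/4$, two sequences that differ in $(q_1,\dots,q_n)$ give sums at least $\frac23\lambda^n$ apart. So for $n\le M$, an interval of length $\lambda^n/2$ has probability at most $(1-p)^n$. Since $\lambda$ is bounded below in terms of $K$, there is a $\gamma=\gamma(K)\in(0,1]$ such that

$$\Pr[d_j\in I]=O(|I|^\gamma)\quad\text{for all intervals }I\text{ of length }|I|\ge\delta. \tag{10}$$

A violation of well-spacedness is specified by $i$, $j$, the values of $n_i$ and $n_j$, a denominator $l\le s$, and the indices of the points involved. There are $\mathrm{poly}(M)$ possibilities. Fix one, and condition on $d_j$ if a second site is involved. The derivative of $\rho_i^0$ with respect to $d_i$ is $\Omega(1)$, so the violation confines $d_i$ to an interval of length $O(\sqrt\Delta)$. By (10), the total probability is at most $\mathrm{poly}(M)\Delta^{\gamma/2}=o(1)$. ∎

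#### Finding the sites

A *probe* of a running bundle starts after time 2, and at least one unit of time after the last pause. No pause occurs during a probe. Let $n_*=O(s)$ be a power of two that bounds the number of active ticks in $b+1$ units of time. Such a bound exists by (4).

The controller draws $i,i'\in\{1,\dots,n_*\}$ uniformly at random. Let $u$ be the time of the $i$-th active tick, and let $u+r$ be the time of the $i'$-th active tick after that. The probe is discarded if either waiting time exceeds $b+1$, or if $r<a/2$. Otherwise the pair $(u,r)$ is *accepted* if there is an active tick within $M^2\eta$ of $u+nr$ for each $n=2,\dots,s$.

For an accepted pair the controller can enumerate two sets:

- its *integer points*, the numbers $u+nr\in[1,b+2]$ with $n\in\mathbf Z$;
- its *rational points*, the numbers $u+qr\in[0,b+3]$, where $q$ is a fraction with denominator at most $s$.

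These points extrapolate the observed progression back to the beginning of the run. Each probe, including this computation, is padded to a fixed duration $O(M)$.

**Lemma A.2** *For every accepted pair there is a site $j$ such that every $u+nr$ with $n\in\mathbf Z$ and $|n|\le\mathrm{poly}(M)$ is $\approx$ a point of $\Lambda_j[s]$, and every rational point is $\approx$ a point of $\Lambda_j[s^2]$.*

*Suppose in addition that the bundle is well spaced, and that every track $\Lambda_i$ is within $O(\Delta)$ of $\Lambda_i^0$. Then $u$ is $\approx$ a point of $\Lambda_j$, and $r$ is $\approx$ a positive integer multiple of $R_j$.*

**Proof:** Each of the $s+1$ numbers $u,u+r,\dots,u+sr$ is $\approx$ a point of one of the $s$ tracks. Two of them, say $u+n'r$ and $u+(n'+l)r$ with $1\le l\le s$, belong to the same track $\Lambda_j$. Hence $r\approx(e/l)R_j$ for an integer $e$.

Let $q$ have denominator $l'$, with $|q|\le\mathrm{poly}(M)$. Then $u+qr=(u+n'r)+(q-n')r$ is $\approx$ a point of $\Lambda_j+(R_j/(ll'))\mathbf Z$. The cases $l'=1$ and $l'\le s$ give the first assertion.

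Under the additional assumption, a number in $[0,E]$ cannot be $\approx$ a point of $\Lambda_j[s]$ and also $\approx$ a point of another track. So both $u$ and $u+r$ are $\approx$ points of $\Lambda_j$. Since $r\ge a/2$, these points are distinct. ∎

A *survey* consists of $Mn_*^2$ probes, whose results are processed as they arrive. Call it *complete* if for every site $j$ it accepts a pair in which $u$ is $\approx$ a point of $\Lambda_j$ and $r\approx R_j$.

Consecutive releases of site $j$ are $R_j+O(\eta)$ apart. A probe that picks the ticks of the next two releases of this site therefore accepts, because the later releases deviate from $u+nr$ by $O(s\eta)\le M^2\eta$. The releases during a survey do not depend on its coins. Given these releases, each probe makes this choice independently with probability at least $n_*^{-2}$. Hence every survey, whether or not the bundle is well spaced, is complete with probability at least $1-se^{-M}$.

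#### The code

At the very beginning the controller draws a *modulus* $P$, uniformly among the multiples of $\delta$ in $[\Delta,2\Delta)$. Write $\|y\|$ for the distance from $y$ to $P\mathbf Z$. Call $P$ *good* if $\|z\|>2\Delta^2$ for every number

$$z=(n/l)R_j\in(0,b+4],\qquad n\in\mathbf Z,\quad1\le l\le s^3,$$

and every site $j$ of the network.

There are $\mathrm{poly}(M)$ such numbers $z$. Each is at least $a/M^3$, and hence much larger than $\Delta$. If $|z-eP|\le2\Delta^2$ for an integer $e$, then $z/(3\Delta)\le e\le2z/\Delta$. Each such $e$ confines $P$ to an interval of length at most $12\Delta^3/z$. One number $z$ therefore excludes at most the fraction

$$\frac\delta\Delta\cdot\frac{2z}\Delta\Big(\frac{12\Delta^3}{z\delta}+1\Big)=O(\Delta)$$

of the moduli. So $P$ is good with probability at least $1-\mathrm{poly}(M)\Delta\ge1-\delta^{2c}$.

A *word* is a nonnegative integer $w$ with $\lfloor\log(\Delta^2/J)\rfloor$ bits. Of these, $\lceil\log s\rceil$ bits hold an address in $\{1,\dots,s\}$. The remaining bits, at least $(\beta-4\sigma)\log(1/\delta)$ of them, hold data. A *block* is a list of words $w_1,\dots,w_s$ in which $w_i$ has address $i$. We will represent $w$ by a point that is close to $wJ$ modulo $P$.

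**Lemma A.3** *Let $P$ be good, and let $y\in\Lambda_j[s]$ and $y'\in\Lambda_j[s^2]$ satisfy $|y-y'|\le b+4$. If $w$ and $w'$ are words with $\|y-wJ\|\le0.4J$ and $\|y'-w'J\|\le0.4J$, then $w=w'$.*

**Proof:** The difference $y-y'$ is a multiple of $R_j/l$ for some $l\le s^3$. It also satisfies $\|y-y'\|\le|w-w'|J+0.8J\le2\Delta^2$. Since $P$ is good, $y=y'$. It follows that $\|(w-w')J\|\le0.8J$. As $|w-w'|J\le\Delta^2<P/2$, this forces $w=w'$. ∎

#### Checking and reading

To *check* a running bundle against a block, the controller makes one survey for each $i\le s$. It looks for an integer point $y_i$ with $\|y_i-w_iJ\|\le J/4$. The check is passed if all $s$ points are found. From the start of the check, the bundle receives no more pauses during its run.

To *read* address $i$, the controller makes one survey. It looks for a rational point $y$ and a word $w$ with address $i$ such that $\|y-wJ\|\le J/3$, and it returns $w$. The only candidate for $w$ is obtained from $y$ by reduction modulo $P$ and rounding.

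The next lemma makes no assumption on how the bundle was written, or on whether it is well spaced.

**Lemma A.4** *Let $P$ be good, and suppose that a bundle has passed the check against $w_1,\dots,w_s$. Then for the rest of its run, every reading of address $i$ with a complete survey returns $w_i$.*

**Proof:** Fix the tracks as they are at the start of the check. Afterwards they move only by $\approx0$.

By Lemma A.2, $y_i\approx y_i^*$ for some site $j(i)$ and some $y_i^*\in\Lambda_{j(i)}[s]$. The words $w_i$ are distinct, so by Lemma A.3 the sites $j(i)$ are distinct. There are only $s$ sites. Hence *every* site is $j(i)$ for exactly one $i$.

A complete survey contains a pair in which $u$ is $\approx$ a point of $\Lambda_{j(i)}$ and $r\approx R_{j(i)}$. One of its rational points is $\approx y_i^*$, so the word $w_i$ is found.

Conversely, suppose that a rational point $y$ of any accepted pair satisfies $\|y-wJ\|\le J/3$. By Lemma A.2, $y$ is $\approx$ a point of $\Lambda_j[s^2]$ for some site $j$. This site is $j(i')$ for some $i'$, and Lemma A.3 gives $w=w_{i'}$. If $w$ has address $i$, then $i'=i$. ∎

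#### Writing

The following procedure writes a block into a freshly scrambled bundle. It visits the points of the tracks after time 1 in increasing order, and acts on the first point of each track. It starts with $x=1$ and repeats three steps until all $s$ words have been used.

1. With one survey, find the least integer point above $x+\sqrt\Delta$. Make it the new value of $x$.
2. With another survey, find the least $r$ among the accepted pairs that have an integer point within $\Delta$ of $x$. If $x-r>1$, return to step 1.
3. Take the next word $w$. Let $y\in[x+P,x+2P)$ be congruent to $wJ$ modulo $P$. Then carry out $M$ rounds of the following kind.
   - With one survey, find an integer point $\tilde x$ within $\sqrt\Delta$ of $x$, and put $g=y-\tilde x$.
   - If $g>J/8$, let $\tilde\rho$ be the first number in $\tilde x+r\mathbf Z$ that is at least one unit of time in the future. Pause the driver from $\tilde\rho-\Delta$ to $\tilde\rho+g$, rounded to ticks.

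The procedure gives up if a required point is not found, if $g>5\Delta$, or if step 1 is executed more than $s((b+1)/a+1)$ times. It therefore always makes $O(M^2)$ surveys, and always respects our restrictions on pauses.

**Lemma A.5** *If the bundle is well spaced and all surveys are complete, then writing finishes and the subsequent check is passed.*

**Proof:** We show by induction along the procedure that every track $\Lambda_j$ stays within $5\Delta$ of $\Lambda_j^0$. As long as this holds, all points of tracks in $[0,E]$ are more than $2\sqrt\Delta$ away from each other and from 1. The second part of Lemma A.2 then applies, so every integer point is $\approx$ a point of a track.

By completeness, step 1 finds the next point of a track, say of $\Lambda_j$, and step 2 finds $r\approx R_j$. Thus step 3 is entered exactly when this point is the first point of $\Lambda_j$ after time 1. All these first points lie below $b+1+o(1)$, inside the range of the integer points.

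Now follow this point of $\Lambda_j$ through step 3, and let $e$ be $y$ minus its current position. In each round $g\approx e$. If a pause is made, then site $j$ becomes ready at a time $\approx\tilde\rho$, and no other site is ready during the pause. Site $j$ releases with delay $\approx g$. By (5) and (6), the new value $e'$ satisfies

$$-\xi\le e'\le(1-\kappa)e+\xi,\qquad\text{where }\xi=\mathrm{poly}(M)\delta^\beta=o(J).$$

Initially $0<e\le4\Delta+o(J)$. After $O(\log(1/\delta))\le M$ rounds we therefore have $|e|\le J/8+o(J)$, and later rounds preserve this.

The track has moved by at most $4\Delta+o(\Delta)$, and no other site has been delayed. This maintains the induction hypothesis. The moved point is still below $x+\sqrt\Delta$, so it is not visited again.

In the end each site has received one word $w$, and has a point within $J/8+o(J)$ of $wJ$ modulo $P$. The complete surveys of the check find these points. ∎

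#### The memory cycle

The data form $k-1$ blocks, each held by a running bundle. The remaining bundle is a spare. The number of data bits is at least

$$(k-1)\,s\,(\beta-4\sigma)\log(1/\delta)\ \ge\ (\beta-\varepsilon)\,S\log(1/\delta).$$

In every cycle each block in turn is copied to the spare. An *attempt* consists of scrambling the spare, writing the block, and checking it. Whenever a word is needed, it is read from the old bundle, which keeps running. Up to $M$ attempts are made. After the first successful one, the old bundle is switched off and becomes the spare.

In the first cycle the words are generated with zero data instead of being read. An instruction to set a bit is carried out by altering the corresponding word whenever it is fetched in that cycle. An instruction to report a bit takes one more reading.

A survey lasts $O(M^4)$ units of time, an attempt $O(M^6)$, and a cycle $O(M^7)$. We pad all cycles to a common length of at most $M^8\le\delta^{-\varepsilon}$. Every run ends no later than the cycle after the one in which it began. It thus lasts at most $E$, as we assumed.

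By Lemmas A.4 and A.5 and induction over the copies, all answers in the first $\exp(\delta^{-c})$ cycles are correct unless one of four events occurs.

- The modulus is not good. This has probability at most $\delta^{2c}$.
- Some survey is incomplete. This has probability at most $\mathrm{poly}(M)\,e^{\sqrt M}e^{-M}$.
- For some copy, $M$ attempts are made and none is well spaced. By Lemma A.1 this has probability at most $k\,e^{\sqrt M}2^{-M}$.
- The true and the modified process differ. This has probability at most $\mathrm{poly}(M)\,\delta^{-1}e^{\sqrt M}e^{-\Omega(M^2)}$.

For small $\delta$ these bounds sum to at most $\delta^c$. The controller depends only on $K$, $\varepsilon$, $\delta$, $s$ and the type of the sites. ∎

### A.3 Proof of Corollary 3.4

The upper bound follows from Theorem 3.2 and $N=o(S\log(1/\delta))$.

For the lower bound, fix $\varepsilon$ and take $c$, $k$ and $A$ from Theorem 3.3. Use

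$$n=\big\lceil S/(k\lfloor\delta^{-c}\rfloor)\big\rceil$$

separate copies of its network, each with $s=\lfloor S/(kn)\rfloor$. The assumptions imply $S\to\infty$. Hence fewer than $kn=o(S)$ sites remain unused, and we give them weight zero. The number of neurons is $O((1+S\delta^c)\log(1/\delta))$, which is eventually at most $N$.

Each copy holds $m_0\ge(\beta-\varepsilon)ks\log(1/\delta)$ bits, and these can be written and read back with error probability at most $\delta^c$. By Markov's inequality, with probability at least $1/2$ at most $2\delta^cn$ copies err.

A greedy choice gives a code of length $n$ over the alphabet $\{0,1\}^{m_0}$ with pairwise distances above $4\delta^cn$ and with at least $2^{m_0n(1-4\delta^c)-n}$ codewords. This code corrects the errors. The network therefore stores $(1-o(1))m_0n\ge(\beta-\varepsilon-o(1))S\log(1/\delta)$ bits. Since $\varepsilon$ was arbitrary, the corollary follows. ∎
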